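# A Short Proof of the Finite-Time Bounds for Sampling-Based Fitted Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Munos and Szepesvári on sampling-based fitted value iteration (FVI). It covers every $p\ge1$, both concentrability assumptions, and both the multi-sample and the single-sample variant. The coefficient of the inherent Bellman error and the order of the sample sizes are unchanged. The main tool is a sequence of seminorms, one for each time step, on which the Bellman operators act by shifting the index. Error propagation then reduces to two telescoping sums, with no pointwise bounds on the iterates, no resolvents and no performance-difference identity. All sampling errors are handled by one comparison of empirical and true norms, which we derive from Hoeffding's inequality. We also identify two places where the printed statement of the theorem differs from what its original proof supplies, and show that the latter reading is the correct one.

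**Keywords:** fitted value iteration, discounted Markovian decision problems, generative model, error propagation, concentrability, covering numbers

## 1. Introduction

Fitted value iteration replaces each step of value iteration by a regression on simulated Bellman backups. The basic guarantee for this method is Theorem 2 of Munos and Szepesvári (2007), a paper we refer to as MS. It says that, given enough samples and iterations, the policy $\pi_K$ returned by the algorithm satisfies
$$\|V^*-V^{\pi_K}\|_{p,\rho}\le \frac{2\gamma}{(1-\gamma)^2}\,C_{\rho,\mu}^{1/p}\,d_{p,\mu}(T\mathcal F,\mathcal F)+\epsilon$$
with high probability. Here $d_{p,\mu}(T\mathcal F,\mathcal F)$ measures how far the function space is from being invariant under the Bellman operator $T$, and $C_{\rho,\mu}$ compares future-state distributions with the sampling distribution $\mu$.

If the regression errors are small in supremum norm, a bound of this shape follows in a few lines, because $T$ is a contraction. Regression, however, controls only the $L^p(\mu)$ norm, in which $T$ need not contract. MS therefore bound the error pointwise from above and below by products of transition kernels, invert a policy operator, rewrite the result as a mixture of stochastic kernels, and integrate. A shorter argument was given by Chen and Jiang (2019), but for a more restricted result (see Section 6).

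Our aim is to show that the supremum-norm argument itself proves the full theorem, once the norm is replaced by a sequence of seminorms indexed by time. The statistical part can also be reduced to a single lemma that serves both variants of the algorithm. The resulting proof consists of three short lemmas. It uses no result of MS and no black box from empirical process theory.

Sections 2 and 3 fix the notation and the algorithm. Section 4 treats one iteration, Section 5 states the theorem, and Section 6 discusses earlier work. The whole proof is in Appendices A and B. Appendix C concerns only the wording of the original statement.

## 2. Markovian Decision Problems

We consider a discounted Markovian decision problem (MDP) with state space $\mathcal X$, action set $\mathcal A$, transition kernel $P$ and discount factor $0<\gamma<1$.

**Assumption A0** [MDP regularity] The set $\mathcal X$ is a compact subset of a Euclidean space and $\mathcal A$ is finite. In absolute value, the random rewards are at most $\hat R_{\max}$ and their measurable mean $r(x,a)$ is at most $R_{\max}$.

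Put $V_{\max}=R_{\max}/(1-\gamma)$ and $B=\hat R_{\max}+\gamma V_{\max}$. A *policy* is a measurable map $\pi:\mathcal X\to\mathcal A$. Its kernel $P^\pi(\cdot|x)=P(\cdot|x,\pi(x))$ acts on functions by $f\mapsto P^\pi f$ and on distributions by $\nu\mapsto\nu P^\pi$. For bounded measurable $f$ let
$$(T_af)(x)=r(x,a)+\gamma\int f(y)P(dy|x,a),\qquad (T^\pi f)(x)=(T_{\pi(x)}f)(x),\qquad Tf=\max_aT_af .$$
The policy $\pi$ is *greedy* for $f$ if $T^\pi f=Tf$. The value function of $\pi$ and the optimal value function satisfy $V^\pi=T^\pi V^\pi$ and $V^*=TV^*$, and both are bounded by $V_{\max}$ (Bertsekas and Shreve, 1978). If $f$ is bounded by $V_{\max}$, so is $Tf$.

Fix $1\le p<\infty$. We write $\|\cdot\|_{p,\nu}$ for the norm of $L^p(\nu)$. For a sample $z=(z_1,\dots,z_n)$ we write $\|h\|_{p,z}=(\frac1n\sum_i|h(z_i)|^p)^{1/p}$.

## 3. Sampling-based Fitted Value Iteration

Let $\mu$ be a distribution on $\mathcal X$ and let $\mathcal F$ be a set of measurable functions bounded by $V_{\max}$. A *sample* is generated in two stages. First, basepoints $X=(X_1,\dots,X_N)$ are drawn independently from $\mu$. Then, independently for each $i$, each $a\in\mathcal A$ and each $j\le M$, a reward and next state $(R_j^{i,a},Y_j^{i,a})$ are drawn from the MDP at $(X_i,a)$. For $f,g\in\mathcal F$ define
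$$\hat V_i(g)=\max_a\frac1M\sum_{j=1}^M\big[R_j^{i,a}+\gamma g(Y_j^{i,a})\big],\qquad \hat L(f,g)=\Big(\frac1N\sum_{i=1}^N|f(X_i)-\hat V_i(g)|^p\Big)^{1/p}.$$
A *fitted backup* of $g$ is any minimizer of $\hat L(\cdot,g)$ over $\mathcal F$.

FVI starts from $V_0\in\mathcal F$, takes $V_{k+1}$ to be a fitted backup of $V_k$, and returns a policy $\pi_K$ greedy for $V_K$. The *multi-sample variant* draws a new sample, independent of the past, in each iteration. The *single-sample variant* draws one sample and keeps it. Like MS, we assume that minimizers exist, and we leave aside the measurability of suprema, selections and covering numbers.

## 4. Approximating the Bellman Operator

The error of one iteration has an approximation part and an estimation part. The first is at most the *inherent Bellman error*
$$d_{p,\mu}(T\mathcal F,\mathcal F)=\sup_{g\in\mathcal F}\inf_{f\in\mathcal F}\|f-Tg\|_{p,\mu}.$$

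The second is governed by covering numbers. A *$t$-cover* of a class $\mathcal H$ on a sample $z$ is a subset of $\mathcal H$, whose elements we call centers, such that every $h\in\mathcal H$ is within $t$ of a center in $\|\cdot\|_{p,z}$. Let $\mathcal N_p(t,\mathcal H,z)$ be the least size of such a cover. Let $\mathcal N_p(t,\mathcal H,n,\nu)$ be its expectation when $z$ consists of $n$ independent draws from $\nu$. The corresponding quantity at the sampled next states is
$$\overline{\mathcal N}(t,\mathcal H,M)=\max_a\int\mathcal N_1\big(t,\mathcal H,M,P(\cdot|x,a)\big)\,\mu(dx).$$

**Lemma 1** *Assume A0. Fix a nonempty set $\mathcal G\subset\mathcal F$, $t>0$ and $0<\delta<1$, and put $\mathcal F-T\mathcal G=\{f-Tg: f\in\mathcal F,\ g\in\mathcal G\}$. Suppose that*
$$N\ge4\Big(\frac{2V_{\max}}t\Big)^{2p}\log\frac{4\Lambda}\delta,\qquad M\ge16\Big(\frac Bt\Big)^2\log\frac{4N|\mathcal A|\Lambda'}\delta,\tag{1}$$
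*where $\Lambda=\mathcal N_p(t,\mathcal F-T\mathcal G,N,\mu)$ and $\Lambda'=\overline{\mathcal N}(t,\mathcal G,M)$. Then, with probability at least $1-\delta$, every fitted backup $g'$ of every $g\in\mathcal G$ satisfies*
$$\|g'-Tg\|_{p,\mu}\le\inf_{f\in\mathcal F}\|f-Tg\|_{p,\mu}+24t.$$

The proof is in Appendix A. The set $\mathcal G$ consists of the functions that might be backed up with the sample. It is a singleton in the multi-sample variant and all of $\mathcal F$ in the single-sample variant.

## 5. Main Results

To pass from errors measured under $\mu$ to a loss measured under another distribution $\rho$, we use either of the two assumptions of MS. Let $\mathcal D_m$ be the set of distributions reachable from $\rho$ in $m$ steps:
$$\mathcal D_0=\{\rho\},\qquad \mathcal D_{m+1}=\{\nu P^\pi:\ \nu\in\mathcal D_m,\ \pi\text{ a policy}\}.$$

**Assumption A1** [Uniformly stochastic transitions] There is $C_\mu<\infty$ such that $P(\cdot|x,a)\le C_\mu\,\mu$ for all $x$ and $a$.

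**Assumption A2** [Discounted-average concentrability] For $m\ge1$ let $c(m)$ be the least constant such that $\nu\le c(m)\mu$ for all $\nu\in\mathcal D_m$. Then
$$C_{\rho,\mu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m)<\infty.$$

The idea of the proof is to measure a function by the whole sequence of seminorms
$$[f]_m=\gamma^m\sup_{\nu\in\mathcal D_m}\|f\|_{p,\nu},\qquad m=0,1,2,\dots\tag{2}$$
These satisfy $[Tf-Tg]_m\le[f-g]_{m+1}$. So wherever the supremum-norm argument multiplies by $\gamma$, we can raise the index by one instead. Its factor $2\gamma/(1-\gamma)^2=2\sum_m m\gamma^m$ then becomes $2\sum_m m\gamma^mc(m)^{1/p}$. This also explains the weights in Assumption A2.

**Theorem 2** (Munos and Szepesvári) *Assume A0 and A2, and let $C=C_{\rho,\mu}$. Fix $\epsilon>0$ and $0<\delta<1$, and choose $t$ and an integer $K\ge1$ with*
$$t=\frac{\epsilon(1-\gamma)^2}{96\,\gamma\,C^{1/p}},\qquad K\ge\frac{1}{\log(1/\gamma)}\,\log\frac{8V_{\max}}{\epsilon(1-\gamma)}.$$
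*Let $N$ and $M$ satisfy (1), where*

- *$\Lambda=K\mathcal N_p(t,\mathcal F,N,\mu)$ and $\Lambda'=K$ for the multi-sample variant;*
- *$\Lambda=\mathcal N_p(t,\mathcal F-T\mathcal F,N,\mu)$ and $\Lambda'=\overline{\mathcal N}(t,\mathcal F,M)$ for the single-sample variant.*

*Then, with probability at least $1-\delta$,*
$$\|V^*-V^{\pi_K}\|_{p,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\,C^{1/p}\,d_{p,\mu}(T\mathcal F,\mathcal F)+\epsilon.\tag{3}$$
*If A1 holds and we take $C=C_\mu$ throughout, the same is true with $\|V^*-V^{\pi_K}\|_\infty$ on the left.*

The proof is in Appendix B. As in MS, the sample sizes appear on both sides of (1). The conditions can be met whenever the logarithms of the covering numbers grow sublinearly in the sample size. They are explicit when the covering numbers are bounded in the sample size.

The accuracy required of one iteration is $\epsilon'=24t$, exactly as in Appendix B.4 of MS. Up to logarithmic and entropy factors, $N$ is of order $(V_{\max}/\epsilon')^{2p}$ and $M$ is of order $(B/\epsilon')^2$. Hence the dependence on $\epsilon$, $1/(1-\gamma)$ and $C$ is the one their proof gives.

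Two points in the printed statement of MS need comment.

First, MS use $\mathcal N_1$ rather than $\mathcal N_p$. For a class $\mathcal H$ bounded by $2V_{\max}$ we have $|h-h'|^p\le(4V_{\max})^{p-1}|h-h'|$, and so
$$\mathcal N_p(t,\mathcal H,N,\mu)\le\mathcal N_1\big(t^p/(4V_{\max})^{p-1},\mathcal H,N,\mu\big).$$
Thus Theorem 2 also holds with $\mathcal N_1$ at a radius of order $\epsilon^p$, which is the radius in their Lemma 1. Their theorem prints the radius as a constant times $\epsilon$. With $\mathcal N_p$ this is true for an absolute constant, as we show. With $\mathcal N_1$ and $p>1$ the constant must be allowed to depend on $\epsilon$ (Appendix C.1).

Second, for the single-sample variant MS print the covering number in the condition on $M$ under $\mu$. Their proof evaluates it at the sampled next states, as $\overline{\mathcal N}$ does. Under A1 the printed form also follows from Theorem 2 (Appendix C.2). Under A2 alone the printed form is false (Appendix C.3).

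## 6. Discussion of Related Work

The theorem, its assumptions, and its division into a one-step bound and a propagation bound are due to MS. So is the idea of handling sample reuse by uniformity over $\mathcal F-T\mathcal F$. Their proof uses six lemmas and quotes an inequality of Pollard (1984).

The pointwise method of propagation comes from Munos (2003, 2007) and was refined by Farahmand et al. (2010). Scherrer et al. (2012) shorten it by a notation for unspecified products of kernels, but still prove a pointwise bound first and convert it into an $L^p$ bound by a further lemma. Haußmann et al. (2026) also use a version of Munos's argument, in which the evaluation measures of each iteration are collected into one mixture. Lemma 4 below needs neither the pointwise stage nor the conversion.

The closest argument to ours, and the simplest earlier one we know, is the analysis of fitted Q-iteration by Chen and Jiang (2019). They recurse directly on norms, passing from one reachable distribution to the next by an auxiliary policy, and we take that idea from them. Their result concerns finite function classes, squared-loss regression and the expected loss of the policy. It assumes one constant that bounds the density ratios at all times, whereas A2 allows $c(m)$ to be unbounded. They also need a separate performance-difference step to get from the last iterate to the policy.

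We add two things. Keeping the time index, as in (2), produces the weights of A2 at no extra cost. And the inequality that controls the iterates also controls the greedy policy, which removes the separate step and gives the $L^p(\rho)$ loss with the constant $2\gamma/(1-\gamma)^2$.

The two recursions in Lemma 4 are modelled on the classical supremum-norm ones (Singh and Yee, 1994; Bertsekas and Tsitsiklis, 1996). The use of Jensen's inequality to move a kernel from a function to a measure is familiar from Tsitsiklis and Van Roy (1997). Stage-dependent norms occur in the finite-horizon work of Duan and Wainwright (2024), where stability of the Bellman operator in these norms is a hypothesis.

Lemma 3 is proved by the symmetrization method of Vapnik and Chervonenkis (1971). We apply it to norms rather than means, as Györfi et al. (2002, Theorem 11.2) do for $p=2$. We claim no novelty for this method, and include the proof to keep the paper self-contained.

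## 7. Conclusions

The finite-time bounds for FVI follow from two inequalities, each used twice. The comparison of empirical and true norms is applied to the basepoints and to the next states. The shift inequality for the seminorms (2) is applied to the iterates and to the greedy policy.

The shorter argument also gives slightly more. Error propagation requires only $\sum_m m\gamma^mc(m)^{1/p}<\infty$. If $c(m)$ grows like $\lambda^m$, this allows $\lambda<\gamma^{-p}$, whereas A2 requires $\lambda<\gamma^{-1}$.

## Appendix A. Proof of Lemma 1

We use the inequality of Hoeffding (1963) in the following form: an average of $n$ independent, centered variables with values in $[-1,1]$ exceeds $s$ in absolute value with probability at most $2e^{-ns^2/2}$.

We also use that if a sample $z$ is the concatenation of blocks $z^1,\dots,z^J$, then
$$\mathcal N_p(2t,\mathcal H,z)\le\prod_{j=1}^J\mathcal N_p(t,\mathcal H,z^j).\tag{4}$$
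Indeed, group the functions by their nearest centers on the $J$ blocks, and keep one function from each group. Two functions in the same group are within $2t$ on every block, hence on $z$.

**Lemma 3** *Let $\mathcal H$ be a class of functions bounded by $b$, and let $Z$ consist of $n$ independent draws from $\nu$. For all $t>0$ and $p\ge1$,*
$$\mathbb P\Big(\sup_{h\in\mathcal H}\big|\|h\|_{p,Z}-\|h\|_{p,\nu}\big|>6t\Big)\le2\,\mathcal N_p(t,\mathcal H,n,\nu)\,e^{-n(t/b)^{2p}/4}.$$

**Proof** By scaling, take $b=1$. Call the probability on the left $\beta$, and put $q=2e^{-nt^{2p}/2}$. We may assume $q\le1/2$, since otherwise the right side exceeds one. For $u,v\ge0$ we have $|u-v|^p\le|u^p-v^p|$. So if two norms differ by more than $t$, their $p$th powers differ by more than $t^p$.

Let $Z'$ be an independent copy of $Z$. Given $Z$ in the event of the lemma, pick a function $h$ that witnesses it. By Hoeffding's inequality, $\|h\|_{p,Z'}$ is within $t$ of $\|h\|_{p,\nu}$ with probability at least $1-q\ge1/2$. Hence
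$$\beta\le2\,\mathbb P\Big(\exists h\in\mathcal H:\ \big|\|h\|_{p,Z}-\|h\|_{p,Z'}\big|>5t\Big).$$

Form $(W,W')$ from $(Z,Z')$ by exchanging $Z_i$ and $Z_i'$ with probability $1/2$, independently for each $i$. The two pairs have the same law. Condition on $(Z,Z')$ and take a smallest $2t$-cover on these $2n$ points. If $h_0$ is the center nearest to $h$, convexity of $u\mapsto u^p$ gives $\|h-h_0\|_{p,W}+\|h-h_0\|_{p,W'}\le4t$. So the last event, for $(W,W')$, forces
$$\big|\|h_0\|_{p,W}-\|h_0\|_{p,W'}\big|>t$$
for some center $h_0$. For each center this has conditional probability at most $q$, because $\|h_0\|^p_{p,W}-\|h_0\|^p_{p,W'}$ is an average of $n$ independent symmetric terms in $[-1,1]$.

By (4) and the independence of $Z$ and $Z'$, the expected number of centers is at most $\mathcal N_p(t,\mathcal H,n,\nu)^2$. Thus $\beta^2\le\beta\le2q\,\mathcal N_p(t,\mathcal H,n,\nu)^2$, and taking square roots finishes the proof. ∎

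**Proof of Lemma 1** The class $\mathcal F-T\mathcal G$ is bounded by $2V_{\max}$. By Lemma 3 and (1), with probability at least $1-\delta/2$,
$$\big|\|f-Tg\|_{p,X}-\|f-Tg\|_{p,\mu}\big|\le6t\qquad\text{for all }f\in\mathcal F,\ g\in\mathcal G.\tag{5}$$

Next fix $i$ and $a$, and condition on $X_i$. Apply Lemma 3 with exponent $1$ to the $M$ pairs $(R^{i,a}_j,Y^{i,a}_j)$ and the functions $(s,y)\mapsto B+s+\gamma g(y)$, $g\in\mathcal G$. These functions take values in $[0,2B]$, so their norms are their means, and the true means are $B+(T_ag)(X_i)$. A $t$-cover of $\mathcal G$ on the next states gives a $t$-cover of this class. After averaging over $X_i$, the failure probability is at most $2\Lambda'e^{-Mt^2/(16B^2)}\le\delta/(2N|\mathcal A|)$. A union bound over $(i,a)$ shows that, with probability at least $1-\delta/2$,
$$|\hat V_i(g)-(Tg)(X_i)|\le6t\qquad\text{for all }i\le N,\ g\in\mathcal G.\tag{6}$$

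When (5) and (6) hold, the triangle inequality shows that $\hat L(f,g)$ is within $12t$ of $\|f-Tg\|_{p,\mu}$ for all $f\in\mathcal F$ and $g\in\mathcal G$. A minimizer of the former over $f$ therefore minimizes the latter to within $24t$. ∎

## Appendix B. Proof of Theorem 2

### B.1 $L^p$ Error Bounds

**Lemma 4** *Assume A0 and A2. Let $V_0,\dots,V_K$ be bounded by $V_{\max}$ and satisfy $\|V_{k+1}-TV_k\|_{p,\mu}\le\eta$ for $0\le k<K$. If $\pi$ is greedy for $V_K$, then*
$$\|V^*-V^\pi\|_{p,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\,C_{\rho,\mu}^{1/p}\,\eta+\frac{4\gamma^{K+1}V_{\max}}{1-\gamma}.$$

**Proof** Given bounded $f$ and $g$, let $\tau(x)$ be the first action that maximizes $\int|f-g|\,dP(\cdot|x,a)$. Both $|Tf-Tg|$ and $|T^\pi f-T^\pi g|$ are at most $\gamma P^\tau|f-g|$. By Jensen's inequality, $\|P^\tau h\|_{p,\nu}\le\|h\|_{p,\nu P^\tau}$. Hence the seminorms (2) satisfy
$$[Tf-Tg]_m\le[f-g]_{m+1},\qquad[T^\pi f-T^\pi g]_m\le[f-g]_{m+1}.\tag{7}$$

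*The iterates.* For $m\ge1$ put $a_m=\gamma^mc(m)^{1/p}\eta$, so that $[V_{k+1}-TV_k]_m\le a_m$. Since $V^*=TV^*$, (7) gives $[V^*-V_{k+1}]_m\le a_m+[V^*-V_k]_{m+1}$. Applying this $K$ times,
$$[V^*-V_K]_m\le\sum_{j\ge m}a_j+2\gamma^{m+K}V_{\max}.\tag{8}$$

*The policy.* Since $\pi$ is greedy, $V^*-V^\pi=(TV^*-TV_K)+(T^\pi V_K-T^\pi V^\pi)$. By (7) and the triangle inequality,
$$[V^*-V^\pi]_m\le2[V^*-V_K]_{m+1}+[V^*-V^\pi]_{m+1}.$$
Sum over $m\ge0$, using $[V^*-V^\pi]_m\le2\gamma^mV_{\max}\to0$, and insert (8):
$$\|V^*-V^\pi\|_{p,\rho}\le2\sum_{m\ge1}[V^*-V_K]_m\le2\eta\sum_{j\ge1}j\gamma^jc(j)^{1/p}+\frac{4\gamma^{K+1}V_{\max}}{1-\gamma}.$$
The weights $(1-\gamma)^2j\gamma^{j-1}$ add up to one. By concavity of $u\mapsto u^{1/p}$, the last sum is therefore at most $\gamma(1-\gamma)^{-2}C_{\rho,\mu}^{1/p}$. ∎

### B.2 Proof of Theorem 2

**Proof** We first show that, with probability at least $1-\delta$,
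$$\|V_{k+1}-TV_k\|_{p,\mu}\le d_{p,\mu}(T\mathcal F,\mathcal F)+24t\qquad\text{for all }0\le k<K.\tag{9}$$
For the single-sample variant this is Lemma 1 with $\mathcal G=\mathcal F$. For the multi-sample variant, condition on the past of iteration $k$ and apply Lemma 1 with $\mathcal G=\{V_k\}$ and $\delta/K$ in place of $\delta$. The class $\mathcal F-TV_k$ is a translate of $\mathcal F$ and has the same covering numbers, and a singleton has covering number one. A union bound over $k$ gives (9).

On the event (9), Lemma 4 gives (3), because
$$\frac{2\gamma}{(1-\gamma)^2}\,C^{1/p}\cdot24t=\frac\epsilon2,\qquad\frac{4\gamma^{K+1}V_{\max}}{1-\gamma}\le\frac\epsilon2.$$

Under A1 we have $\nu P^\pi\le C_\mu\mu$ for all $\nu$ and $\pi$. So A2 holds for every $\rho$, with $C_{\rho,\mu}\le C_\mu$. The event (9) does not involve $\rho$, so on it we may apply Lemma 4 with $\rho$ equal to each point mass in turn. This gives the supremum-norm bound. ∎

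## Appendix C. The Covering Numbers in the Original Statement

This appendix justifies the comments at the end of Section 5. It is not used in the proof of Theorem 2. In both examples $\gamma=0.9$, there are two actions, and the rewards are deterministic and equal to $0$ or $1$, so $V_{\max}=10$.

### C.1 The Radius for $\mathcal N_1$

Let $p>1$ and $\mathcal X=[0,1]\cup[2,3]\cup\{v\}$. At the state $x+2\in[2,3]$, the first action leads to $x$ with reward $0$ and the second leads to $v$ with reward $1$. Every other state leads to $v$ with reward $0$. Let $\rho$ be uniform on $[2,3]$. Let $\mu$ be the equal mixture of the point mass at $v$ and the uniform law on $[0,1]$. Then $c(m)\le2$.

For $0<q<1$ let $\mathcal F=\{2\,\mathbb I_A: A\subset[0,q]\text{ Borel}\}$. The inherent Bellman error and all regression targets are zero. Thus $A=[0,q]\setminus\{X_1,\dots,X_N\}$ always gives a fitted backup, and its greedy policy has loss $q^{1/p}$.

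Let $L$ be the number of basepoints in $[0,q]$. Then $\mathcal N_1(6q,\mathcal F,X)$ equals $1$ if $L\le3qN$, and is otherwise at most $2^L\le4^L2^{-3qN}$. Therefore, for every $N$,
$$\mathcal N_1(6q,\mathcal F,N,\mu)\le1+(1+3q/2)^N2^{-3qN}\le2.$$
Given any constant $c>0$, take $q=c\epsilon/6$. The covering number at radius $c\epsilon$ is at most $2$, yet for small $\epsilon$ the loss exceeds $\epsilon$ for all $N,M,K\ge1$.

### C.2 Next States under Assumption A1

Assume A1 and let $J=\lceil2C_\mu\rceil$. We claim that
$$\overline{\mathcal N}(t,\mathcal F,M)\le2\,\mathcal N_1\big(t/(2J),\mathcal F,M,\mu\big)^J.$$
Inserting this in (1) gives a condition on $M$ of the form printed in MS.

Fix $x$ and $a$. Draw an independent sequence from $\mu$, and accept each point $y$ with probability $C_\mu^{-1}\frac{dP(\cdot|x,a)}{d\mu}(y)$. The accepted points are independent draws from $P(\cdot|x,a)$, and they are independent of the times of acceptance. The time of the $M$th acceptance has mean $C_\mu M$, so it is at most $JM$ with probability at least $1/2$. In that case a $(t/J)$-cover in the $1$-norm on the first $JM$ draws is a $t$-cover on the first $M$ accepted points. Apply (4) to $J$ blocks of length $M$ and take expectations to obtain the claim.

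### C.3 Next States under Assumption A2

There is a nonempty perfect set of algebraically independent real numbers (von Neumann, 1928; Mycielski, 1964). A rational affine image of a compact perfect part of it gives a set $I\subset(-1,1)$, with points of both signs, such that $I\cup\{1\}$ is linearly independent over $\mathbb Q$. Mixing atomless laws on the positive and negative parts of $I$ gives an atomless law $\lambda$ with mean zero. For real $\theta$, let $A(\theta)$ be the finite set of points of $I$ that have a nonzero coefficient when $\theta$ is written as a rational combination of $I\cup\{1\}$. If there is no such expression, let $A(\theta)$ be empty.

Let $p=2$ and $\mathcal X=I\cup\{s,u,v,w\}$. At $s$, the first action leads to $u$ with reward $0$ and the second leads to $v$ with reward $1$. All other rewards are $0$. From $w$ the next state has law $\lambda$, and all remaining states lead to $v$. Let $\rho$ be the point mass at $s$ and let $\mu$ be uniform on $\{u,v,w\}$, so that $c(m)\le3$. Let $\mathcal F=\{f_\theta:|\theta|\le10\}$, where
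$$f_\theta(u)=f_\theta(w)=\theta,\qquad f_\theta(s)=f_\theta(v)=0,\qquad f_\theta(y)=y+9\,\mathbb I_{A(\theta)}(y)\quad(y\in I).$$
Every $Tf_\theta$ vanishes on $\{u,v,w\}$, so the inherent Bellman error is zero. Under $\mu$, both $\mathcal F$ and $\mathcal F-T\mathcal F$ have covering numbers at most $1+20/t$ at radius $t$, for every sample size.

Run the single-sample variant from $V_0=f_0$. Let $N_u$ and $N_w$ count the basepoints at $u$ and $w$. By symmetry, $N_w\ge\max(N_u,1)$ with probability at least $1/3$. Suppose this happens, and put $\alpha=\gamma N_w/(N_u+N_w)$, a rational number that is at least $0.45$.

At each basepoint equal to $w$, select an action whose $M$ next states have the largest mean. Let $\bar Y$ be the mean of all the selected next states. The unique fitted backup of $f_0$ has parameter $\theta_1=\alpha\bar Y$, so $A(\theta_1)$ is exactly the set of selected next states. The same actions attain the maxima in the next iteration, which gives $\theta_2=\alpha(\bar Y+9)\ge3.6$ and $A(\theta_2)=A(\theta_1)$. Hence $\theta_k=\theta_2$ for all $k\ge2$.

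Since $\gamma\theta_2>1$, the greedy policy takes the first action at $s$. Its loss is therefore $1$ with probability at least $1/3$, for all $N$, $M$ and $K\ge2$. So under A2 alone, covering numbers under $\mu$ do not control the single-sample variant.
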